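\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{I}}

\title{A short proof of the backward error bound for\\ scaling and squaring of finite horizon Gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stillfjord and Tronarp extended scaling and squaring from the matrix exponential to the finite horizon controllability Gramian. Their main theorem concerns the orders $1,\dots,21$ in exact arithmetic. It states that if the scaled matrix has norm at most a tabulated threshold, then the output is the Gramian of time-dependent data within relative distance $2^{-53}$ of the given data. This article gives a short, self-contained proof with explicit perturbations, for the same orders and thresholds and any submultiplicative norm. The approximation is expanded about the midpoint of a step, and one integration by parts leads to an error bound in closed form. No theory of Pad\'e approximation, truncated series or numerical maximization is needed. The only calculation is one evaluation of an elementary formula for each order.
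\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$. The method of Stillfjord and Tronarp \cite{ST} simultaneously approximates
\[
\Phi(A)=e^A \qquad\text{and}\qquad G(A,B)=\int_0^1 e^{At}BB^*e^{A^*t}\dif t .
\]
It starts from a Legendre expansion of order $q$ for the scaled matrix $A_s=A/2^s$ and then takes $s$ doubling steps. The backward error of the resulting Gramian $\widehat G_s$ is expressed through the functional
\[
\mathcal G(\tilde A,\tilde B)=\int_0^1 e^{\tilde A(t)}\tilde B(t)\tilde B^*(t)e^{\tilde A^*(t)}\dif t ,
\]
whose arguments are measured by $\fnorm{f}=\sup_{t\in[0,1]}\norm{f(t)}$. Thus $G(A,B)=\mathcal G(At,B)$, $\fnorm{At}=\norm A$ and $\fnorm B=\norm B$. With $u=2^{-53}$, the main theorem \cite[Theorem~3.4]{ST} provides perturbations such that
\begin{equation}\label{eq:goal}
\widehat G_s=\mathcal G(At+\Delta A,\,B+\Delta B),\qquad
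\fnorm{\Delta A}\le u\norm A,\qquad \fnorm{\Delta B}\le u\norm B,
\end{equation}
whenever $1\le q\le 21$ and $\norm{A_s}\le\eta_q$. The thresholds $\eta_q$ are reproduced in Table~\ref{tab}. Both there and here, the error analysed is that of the approximation, with all operations performed exactly.

\subsection{Analytical issues}

The Gramian depends on the approximate exponential throughout each step, so an error bound at the end of the step does not suffice. The constants must also be accurate, because the thresholds were chosen to be nearly as large as the analysis in \cite{ST} permits.

That analysis treats the two perturbations separately. The bound on $\Delta A$ comes from Higham's computed thresholds for Pad\'e approximants \cite{Higham}. For $\Delta B$, an error representation of Moore \cite{Moore} is combined with the Pad\'e remainder formula and the location of the Pad\'e poles. This yields a power series with time-dependent coefficients, which is truncated at order 150, evaluated in arbitrary precision and maximized over a grid. As the authors point out, it is not established that the grid contains all the extrema.

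\subsection{Contribution}

The aim here is to prove \eqref{eq:goal}, under the same hypotheses, by elementary estimates. Three observations make this possible.
\begin{enumerate}
\item When a step is viewed from its midpoint, the place of the Pad\'e denominator is taken by an even matrix polynomial close to the identity. A Neumann series inverts it.
\item When the error inside a step is measured from the nearer endpoint, one integration by parts gives a bound that does not depend on time.
\item Only the total error in the exponent needs to be bounded. It can afterwards be shared between $A$ and $B$ in the proportion $\norm A:1$.
\end{enumerate}
The outcome is a closed-form bound for every order, subject to an explicit smallness condition on $\norm{A_s}$ (Proposition~\ref{prop:main}). Inserting the thresholds gives \eqref{eq:goal} (Theorem~\ref{thm:main}). Because of the third observation, the perturbations differ from those chosen in \cite{ST}; see Remark~\ref{rem}.

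The algorithm is recalled in Section~\ref{sec:alg}, the proof occupies Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} concludes.

\subsection{Related work}

The closest work is \cite{ST}, and no other proof of its theorem is known to the present author. The functional $\mathcal G$ and the assembly of $\widehat G_s$ from $2^s$ subintervals are taken from that paper.

\paragraph{Scaling and squaring.}
The doubling recursion for the Gramian appears in Van Loan \cite{VanLoan}. The use of a matrix logarithm as a backward error follows Moler and Van Loan \cite{MVL} and Higham \cite{Higham}, who treat the exponential alone.

\paragraph{Legendre approximations.}
The initial approximation is the Petrov--Galerkin method studied in \cite{Moore}, which is a form of the tau method of Lanczos \cite{Lanczos}. The repeated differentiation in Lemma~\ref{lem:rep} is the classical device for finding the stability function of a collocation method \cite[Section~IV.3]{HW}. It is applied here at the midpoint instead of the endpoints. Lemma~\ref{lem:Q} is a known bound obtained by Sonin's method; see Wang \cite[Theorem~2.1 and Remark~2.2]{Wang}. Its short proof is included.

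\section{Sketch of algorithm}\label{sec:alg}

Fix integers $q\ge1$ and $s\ge0$, and put $N=2^s$, $A_s=A/N$ and $B_s=B/\sqrt N$.

\subsection{Doubling formulae}

The approximations $\widehat\Phi_s$ and $\widehat G_s$ are obtained from
\begin{equation}\label{eq:doubling}
\widehat\Phi_{k+1}=\widehat\Phi_k^2,\qquad
\widehat G_{k+1}=\widehat G_k+\widehat\Phi_k\widehat G_k\widehat\Phi_k^*,\qquad 0\le k<s.
\end{equation}
In practice a Cholesky factor of $\widehat G_k$ is propagated, which is equivalent in exact arithmetic. Induction gives
\begin{equation}\label{eq:sum}
\widehat\Phi_s=\widehat\Phi_0^N,\qquad
\widehat G_s=\sum_{k=0}^{N-1}\widehat\Phi_0^k\,\widehat G_0\,(\widehat\Phi_0^k)^* .
\end{equation}

\subsection{The initial approximations}

The recursion starts from
\begin{equation}\label{eq:initial}
\widehat\Phi_0=\sum_{k=0}^qC_k,\qquad
\widehat G_0=\sum_{k=0}^q\frac{C_kB_sB_s^*C_k^*}{2k+1}.
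\end{equation}
The matrices $C_k=(2k+1)\tilde C_k$ solve the block system \cite[(2.3)]{ST}, whose rows are
\begin{subequations}\label{eq:system}
\begin{align}
\sum_{k=0}^q(-1)^kC_k&=\I, \label{eq:first}\\
-A_s\tilde C_{k-1}+(4k+2)\tilde C_k+A_s\tilde C_{k+1}&=0,\qquad 1\le k\le q, \label{eq:rows}
\end{align}
\end{subequations}
with the term $A_s\tilde C_{k+1}$ omitted when $k\ge q-1$.

Let $P_k$ be the Legendre polynomials on $[-1,1]$, so that $|P_k|\le1$ there, $P_k(\pm1)=(\pm1)^k$ and $\int_{-1}^1P_k^2=2/(2k+1)$. Write
\[
H=A_s/2,\qquad P=P_q,\qquad E(x)=\sum_{k=0}^qC_kP_k(x).
\]
Then \eqref{eq:first} and, by orthogonality, \eqref{eq:initial} become
\begin{equation}\label{eq:E}
E(-1)=\I,\qquad \widehat\Phi_0=E(1),\qquad
\widehat G_0=\frac1{2N}\int_{-1}^1E(x)BB^*E^*(x)\dif x .
\end{equation}
The rows \eqref{eq:rows} say that $E-H\sum_{k<q}\tilde C_k(P_{k+1}-P_{k-1})$ is constant, where $P_{-1}=0$. Since $P_{k+1}'-P_{k-1}'=(2k+1)P_k$, they are equivalent to
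\begin{equation}\label{eq:ode}
E'(x)=HE(x)-P(x)HC_q .
\end{equation}

\section{Backward error analysis}\label{sec:proof}

Throughout, $\norm\cdot$ is any matrix norm with $\norm{XY}\le\norm X\norm Y$, and $h=\norm H$. Thus $\norm A=2Nh$. Define
\[
\gamma=\gamma_q(h)=\frac{h^{q+1}e^h}{(2q-1)!!\,\bigl(2-e^{h^2/(2q)}\bigr)} .
\]
In Sections~\ref{sec:step} and~\ref{sec:gramian} it is assumed that
\begin{equation}\label{eq:small}
h^2<2q\log2\qquad\text{and}\qquad \gamma<1 .
\end{equation}
The standard coefficients of $P$ will be used in the form
\begin{equation}\label{eq:coeff}
P^{(q-2k)}(0)=(-1)^k\frac{(2q-2k-1)!!}{2^k\,k!},\qquad 0\le 2k\le q.
\end{equation}
All other derivatives of $P$ vanish at $0$. By convention, $(-1)!!=1$.

\subsection{Backward error of the initial approximation}\label{sec:step}

The first step is to write $E$ as an exponential. By \eqref{eq:coeff},
\[
S:=\frac1{(2q-1)!!}\sum_{j=0}^qP^{(j)}(0)H^{q-j}
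=\I+\sum_{k=1}^{\lfloor q/2\rfloor}\frac{(-H^2/2)^k}{k!\,(2q-1)(2q-3)\cdots(2q-2k+1)} .
\]
Each of the $k$ factors following $k!$ exceeds $q$, so $\norm{S-\I}\le e^{h^2/(2q)}-1<1$. One may therefore define
\[
K=\frac{H^{q+1}S^{-1}}{(2q-1)!!},\qquad
W(x)=-K\int_0^xe^{-Hy}P(y)\dif y,\qquad -1\le x\le1 .
\]
Termwise estimates of the Neumann and exponential series give
\begin{equation}\label{eq:KW}
\norm{W(x)}\le\norm Ke^h\le\gamma<1 .
\end{equation}
Hence $L(x)=\log(\I+W(x))$ is defined by its power series. All these matrices lie in the algebra of polynomials in $A$, and so they commute.

\begin{lemma}\label{lem:rep}
The system \eqref{eq:system} has a unique solution, and
\[
E(x)=e^{H(x+1)+L(x)-L(-1)},\qquad -1\le x\le 1 .
\]
\end{lemma}

\begin{proof}
Take any solution of \eqref{eq:rows}. Differentiate \eqref{eq:ode} $q$ times, each time substituting \eqref{eq:ode} for $E'$. Since $E$ has degree at most $q$,
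\[
0=E^{(q+1)}(x)=H^{q+1}E(x)-\sum_{j=0}^qP^{(j)}(x)H^{q-j}\,HC_q .
\]
At $x=0$ this gives $HC_q=KE(0)$. Variation of constants in \eqref{eq:ode} now yields
\[
E(x)=e^{Hx}\bigl(\I+W(x)\bigr)E(0)=e^{Hx+L(x)}E(0)=e^{H(x+1)+L(x)-L(-1)}E(-1).
\]
In particular, $E(-1)=0$ forces $E=0$, so the square system \eqref{eq:system} is nonsingular. Its solution has $E(-1)=\I$.
\end{proof}

It remains to estimate the increments of $L$. This requires a bound for $Q(x)=\int_{-1}^xP(y)\dif y$, which vanishes at $x=\pm1$.

\begin{lemma}\label{lem:Q}
On $[-1,1]$ it holds that $|Q|\le\mu_q$, where
\[
\mu_q=\frac{(q-2)!!}{(q+1)!!}\quad(q\text{ odd}),\qquad
\mu_2=\frac1{3\sqrt3},\qquad
\mu_q=\frac{(q-1)!!}{q!!\sqrt{q(q+1)}}\quad(q\ge4\text{ even}).
\]
\end{lemma}

\begin{proof}
Let $\lambda=q(q+1)$. Integrating Legendre's equation gives $\lambda Q=-(1-x^2)P'$. The function $Q^2+(1-x^2)P^2/\lambda$ therefore has derivative $-2xP^2/\lambda$ and is largest at $0$. Thus $Q^2\le P'(0)^2/\lambda^2+P(0)^2/\lambda$, which by \eqref{eq:coeff} is the claim for $q\ne2$. For $q=2$, the extreme values of $Q=(x^3-x)/2$ are $\pm\mu_2$.
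\end{proof}

The backward error will be governed by the single number
\begin{equation}\label{eq:delta}
\delta=\delta_q(h)=\frac{\gamma}{1-\gamma}\,
\max\Bigl\{\frac{\mu_q}{1+h},\ \frac{2h^{q-1}}{(q+1)!}\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:inc}
Let $x\in[-1,1]$, and let $\sigma\in\{-1,1\}$ be an endpoint nearest to $x$. Then
\[
\norm{L(x)-L(\sigma)}\le\delta(1+h)\qquad\text{and}\qquad \norm{L(1)-L(-1)}\le\delta h .
\]
\end{lemma}

\begin{proof}
For $x\ge0$, integration by parts gives
\[
W(1)-W(x)=Ke^{-Hx}Q(x)-KH\int_x^1e^{-Hy}Q(y)\dif y .
\]
By Lemma~\ref{lem:Q} and \eqref{eq:KW},
\[
\norm{W(1)-W(x)}\le\mu_q\norm K\Bigl(e^{hx}+\int_x^1he^{hy}\dif y\Bigr)=\mu_q\norm Ke^h\le\mu_q\gamma .
\]
For $x\le0$, the same computation on $[-1,x]$ gives $\norm{W(x)-W(-1)}\le\mu_q\gamma$.

On the whole interval, $P$ is orthogonal to the terms of degree less than $q$ in the series for $e^{-Hy}$. Since $|\int_{-1}^1y^jP(y)\dif y|\le 2/(j+1)$,
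\[
\norm{W(1)-W(-1)}\le\norm K\sum_{j\ge q}\frac{2h^j}{(j+1)!}\le\norm K\,\frac{2h^qe^h}{(q+1)!}\le\frac{2h^q}{(q+1)!}\,\gamma .
\]

Finally, $\norm{X^j-Y^j}\le j\gamma^{j-1}\norm{X-Y}$ whenever $\norm X,\norm Y\le\gamma$. Summing the logarithmic series shows that $\norm{L(x)-L(y)}\le\norm{W(x)-W(y)}/(1-\gamma)$, and both claims follow from \eqref{eq:delta}.
\end{proof}

\subsection{Backward error of the Gramian}\label{sec:gramian}

The $N$ steps can now be joined. Put $\Lambda=L(1)-L(-1)$. Write $t\in[0,1]$ as $t=(2k+1+x)/(2N)$, with $k\in\{0,\dots,N-1\}$ and $x\in[-1,1]$, and define
\begin{equation}\label{eq:F}
F(t)=k\Lambda+L(x)-L(-1)=(k+1)\Lambda+L(x)-L(1).
\end{equation}
The values agree where two subintervals meet, so $F$ is well defined and continuous.

\begin{proposition}\label{prop:main}
Let $q\ge1$ and $s\ge0$, and suppose that $h=\norm{A_s}/2$ satisfies \eqref{eq:small}. Set
\begin{equation}\label{eq:pert}
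Z(t)=\frac{F(t)}{1+\norm A},\qquad \Delta A(t)=\norm A\,Z(t),\qquad \Delta B(t)=\bigl(e^{Z(t)}-\I\bigr)B .
\end{equation}
Then $\widehat G_s=\mathcal G(At+\Delta A,B+\Delta B)$, and
\[
\fnorm{\Delta A}\le\delta\norm A,\qquad \fnorm{\Delta B}\le(e^\delta-1)\norm B .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:rep} gives $\widehat\Phi_0=e^{2H+\Lambda}$. Since $At=(2k+1+x)H$ and all exponents commute,
\[
\widehat\Phi_0^kE(x)B=e^{At+F(t)}B=e^{At+\Delta A(t)}\bigl(B+\Delta B(t)\bigr).
\]
Insert \eqref{eq:E} into \eqref{eq:sum} and change variables from $x$ to $t$ in the $k$th term. This proves the formula for $\widehat G_s$.

Apply Lemma~\ref{lem:inc} to the first expression in \eqref{eq:F} if $x\le0$, and to the second otherwise. In both cases,
\begin{equation}\label{eq:Fbound}
\norm{F(t)}\le N\delta h+\delta(1+h)\le\delta(1+2Nh)=\delta(1+\norm A).
\end{equation}
Thus $\fnorm Z\le\delta$, which gives both bounds.
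\end{proof}

\subsection{Controlling the backward error in double precision}

All that is left is to insert the thresholds into \eqref{eq:delta}. The values are listed in Table~\ref{tab} and can be checked on a pocket calculator. The maximum in \eqref{eq:delta} is attained by its second entry for $q=1$, and by its first entry in all the other tabulated cases. The closest case is $q=2$, $h=1.2\cdot10^{-5}$, where
\[
\frac{\delta_2(h)}{u}\le(1+10^{-9})\,\frac{2^{53}h^3}{9\sqrt3}<0.9985 .
\]

\begin{table}[ht]
\caption{The thresholds $\eta_q$ of \cite[Table~1]{ST}, and the values of \eqref{eq:delta} at $h=\eta_q/2$ in units of $u=2^{-53}$, rounded upwards.}\label{tab}
\medskip
\centering
\begin{tabular}{c|ccccccc}
$q$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$\eta_q$ & 1.8e-8 & 2.4e-5 & 6.7e-4 & 5.3e-3 & 0.021 & 0.060 & 0.13\\
$\delta_q/u$ & 0.730 & 0.999 & 0.946 & 0.941 & 0.799 & 0.915 & 0.832\\
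\multicolumn{8}{c}{}\\
$q$ & 8 & 9 & 10 & 11 & 12 & 13 & 14\\ \hline
$\eta_q$ & 0.24 & 0.41 & 0.62 & 0.89 & 1.2 & 1.5 & 1.9\\
$\delta_q/u$ & 0.745 & 0.957 & 0.858 & 0.883 & 0.777 & 0.405 & 0.388\\
\multicolumn{8}{c}{}\\
$q$ & 15 & 16 & 17 & 18 & 19 & 20 & 21\\ \hline
$\eta_q$ & 2.4 & 2.9 & 3.4 & 4.0 & 4.6 & 5.2 & 5.8\\
$\delta_q/u$ & 0.560 & 0.578 & 0.486 & 0.597 & 0.622 & 0.576 & 0.491
\end{tabular}
\end{table}

\begin{theorem}[{Stillfjord and Tronarp \cite[Theorem~3.4]{ST}}]\label{thm:main}
Let $1\le q\le21$ and $u=2^{-53}$, and let the integer $s\ge0$ satisfy $\norm A/2^s\le\eta_q$. Then \eqref{eq:doubling}, \eqref{eq:initial} and \eqref{eq:system} determine $\widehat G_s$ uniquely, and the perturbations \eqref{eq:pert} satisfy
\[
\widehat G_s=\mathcal G(At+\Delta A,\,B+\Delta B),\qquad
\fnorm{\Delta A}\le u\,\fnorm{At},\qquad \fnorm{\Delta B}\le u\,\fnorm{B}.
\]
\end{theorem}

\begin{proof}
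At $h=\eta_q/2$, direct evaluation gives $h^2/(2q)<0.21<\log 2$, $\gamma_q(h)<250u$ and, as Table~\ref{tab} shows, $\delta_q(h)\le0.999u$. The functions $\gamma_q(h)$ and $\gamma_q(h)/(1+h)$ increase on $[0,\eta_q/2]$, and hence so does $\delta_q(h)$. The three inequalities therefore also hold at $h=\norm{A_s}/2$. Proposition~\ref{prop:main} applies, and $\delta\le e^\delta-1\le e^{0.999u}-1<u$.
\end{proof}

\begin{remark}\label{rem}
Backward errors for $\mathcal G$ are not unique, as noted in \cite[Section~4]{ST}. The example chosen in \cite[Proposition~3.2]{ST} assigns the part $k\Lambda$ of $F$ to $A$ and the rest to $B$. Theorem~\ref{thm:main} is proved here with the proportional division \eqref{eq:pert}, and no claim is made about the size of $\Delta B$ for the other division. The function $F$ itself is the alternative backward error of \cite[Lemma~4.1]{ST}. Under the hypotheses of the theorem, \eqref{eq:Fbound} implies the bound $\fnorm F\le u\norm A-\log(1-u)$ used in the forward error analysis there. The exponential is covered as well, since $\widehat\Phi_s=e^{A+N\Lambda}$ with $\norm{N\Lambda}\le u\norm A/2$.
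\end{remark}

\section{Conclusions}\label{sec:conclusion}

The backward error theorem of \cite{ST} has been derived, for all its orders and thresholds, from a Neumann series, an integration by parts and classical properties of Legendre polynomials. The unit round-off enters only in the last step. For any other order or precision $u$, the same conclusion holds whenever \eqref{eq:small} and the scalar inequality $\delta_q(\norm{A_s}/2)\le\log(1+u)$ are satisfied.

\end{document}
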